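# Communities in the traffic matrix and the throughput cost of max-min fairness in undirected networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Max-min fairness costs almost no throughput on some traffic engineering instances and most of it on others. Danna, Mandal and Singh asked which features of the topology or of the demands keep this cost small. We treat the demand side, in the worst case over networks, when traffic may be split over all paths and links are undirected or full duplex with symmetric capacities. Let $T$ be the fair throughput, $k$ the number of terminals, and $K$ the largest number of disjoint sets of terminals that each have internal demand at least $T$. We prove that the optimal throughput is $O(K)\,T$ on planar networks and $O(K+\log^{1+o(1)}k)\,T$ on every topology. Conversely, for all demands, all weights and every $T$ up to the total demand, some undirected tree has fair throughput $T$ and optimal throughput at least $KT/18$. An additive term of order $\log k$ is unavoidable. We also prove a law that does not depend on the size of the network: if the optimum serves a fraction $\theta$ of a traffic matrix of rank $\rho$, then the fair allocation serves a fraction at least $\theta^2/(169\rho)$. This is tight up to the constant. The upper bounds hold for every Pareto optimal allocation.**

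## I. Introduction

An operator whose network cannot carry all demands must decide which ones to limit. Max-min fairness is a common rule for this decision, and it can be very wasteful. On a line of $n$ unit links, a commodity that crosses the whole line displaces $n$ times as much one-hop traffic.

The loss observed in practice is much smaller. Danna, Mandal and Singh [1] measured 0.27% on Abilene and 7.7% on the Google backbone, and found that neither link utilization nor path length accounts for the difference. They concluded by asking which properties of the topology or of the demand distribution make fairness cheap.

In this paper, we study the demands. We fix a traffic matrix and ask how large the ratio between the optimal throughput and the fair throughput can be when the topology and the capacities are arbitrary. We call this ratio the *price of fairness*.

Earlier results lie at two extremes. The price is 1 for a single source [2] and at most 2 for a single switch [3]. For arbitrary convex sets of allocations, the tight bounds of Bertsimas, Farias and Trichakis [4] and of Cao, Ding and Granot [5] grow linearly with the number of users. With traffic between all pairs of $k$ terminals, this is of order $k^2$. The loss has also been studied for fixed routes [6] and by simulation [7]. We know of no earlier bound that uses the structure of a multi-source traffic matrix and holds on every topology.

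Our results assume symmetric link capacities and splittable routing over all paths. They are as follows.

- **A square law.** If the demands are dominated by a gravity matrix [8] of total $S$, then the fair throughput is at least $T_{opt}^2/(169S)$. This extends to matrices of rank $\rho$ with a loss of a factor $\rho$, and it is tight up to the constant (Theorem 1, Corollaries 1 and 3).
- **A bound for every traffic matrix.** Call a set of terminals a *community* if its internal demand is at least the entire fair throughput. Let $K$ be the largest number of disjoint communities. The price is $O(K)$ on planar networks and $O(K+\log k\,\log\log k\,\log^*k)$ on every topology (Theorem 2).
- **Lower bounds.** For every traffic matrix, all utility functions and every value of the fair throughput, some undirected tree has price at least $K/18$ (Theorem 3). No bound of the form $O(K)+o(\log k)$ holds on all networks (Theorem 4).

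The proofs start from the fact that the bottlenecks of a Pareto optimal allocation are filled by shortest paths. Graphs covered by few shortest paths were studied in [9], [10], [11]. In particular, [10] compares covering paths with a common distance function, and [11] observes that such graphs have linear growth, which gives small separators by [12]. Lemma 2 below is a weighted form of this observation.

Combining linear growth with standard metric partitions [13], [14], [15] gives the planar bound, but only $O(K\log k)$ in general. Our main technical step makes the logarithm additive. We show that, outside a small exceptional set, most of the traffic near any point follows the distance functions of a few nodes. To cut along these functions, we use the exponential shifts of [16] and a box-or-halfspace dichotomy in the spirit of [17].

Section II gives the model and the facts we need from duality. Section III proves the square law and Section IV the general bound. Section V presents the extremal instances, and Section VI lists what remains open.

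## II. Model and standard duality

### A. Allocations

The network is a finite connected graph with a capacity $c_e>0$ on each link. Links are either all *undirected*, so that the two directions share $c_e$, or all *full duplex*, so that each direction has capacity $c_e$.

A commodity is an ordered pair $(s,t)$ of distinct nodes with a demand $D_{st}>0$. All other entries of $D$ are zero. The $k\ge2$ endpoints of commodities are the *terminals*. We write $|D|$ for the total demand and $D(U)$ for the demand with both ends in $U$, and we use the same notation for allocations.

An allocation $X$ is *feasible* if $0\le X\le D$ and it can be routed as a splittable flow. It is *Pareto optimal* if no other feasible allocation is at least as large in every coordinate. The largest value of $|X|$ over feasible allocations is $T_{opt}$.

As in [1], each commodity has a utility function $u_{st}(\tau)$ that gives its bandwidth at level $\tau$. It is continuous, starts at 0 and increases strictly until it reaches $D_{st}$. Weights correspond to $u_{st}(\tau)=\min(w_{st}\tau,D_{st})$. The max-min fair allocation is obtained by raising $\tau$ and fixing each commodity once it cannot grow without reducing another. We use two immediate consequences:

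- The fair allocation is Pareto optimal.
- If $u(\tau)$ is feasible and Pareto optimal for some $\tau$, then it is the fair allocation.

Until the end of Section IV, $X$ is any Pareto optimal allocation and $T=|X|$. The upper bounds therefore also cover $\alpha$-fairness, strict priorities, and the hybrid of [1] that maximizes throughput under fairness constraints.

### B. The geometry of bottlenecks

Fix a routing of $X$ that sends $x_P$ on each path $P$. A path is *used* if $x_P>0$.

**Lemma 1:** There are arc costs $\ell(u,v)\ge0$, symmetric on undirected links, such that:

1. every used path is a cheapest path between its ends;
2. every capacity constraint with positive cost is tight;
3. if $X_{st}<D_{st}$, then every path from $s$ to $t$ has positive cost.

*Proof:* The routing is optimal for the linear program that maximizes $|X'|$ over routings with $X\le X'\le D$. Let $\ell$, $z$ and $z'$ be optimal multipliers for the capacities, the upper bounds and the lower bounds. For each path $P$ from $s$ to $t$, the dual constraint is $\ell(P)\ge1+z'_{st}-z_{st}$. All three claims follow from complementary slackness. ■

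We now view each link as a continuous segment. Crossing a fraction of link $uv$ toward $v$ has a *cost* equal to that fraction of $\ell(u,v)$. Let $\vec d(p,p')$ be the least cost of moving from point $p$ to point $p'$. By Lemma 1, the part of a used path from $p$ to $p'$ has cost exactly $\vec d(p,p')$.

We also give link $uv$ the symmetric *length* $\max(\ell(u,v),\ell(v,u))$. Let $d$ be the resulting distance, which may vanish between distinct points. We have $\vec d\le d$. Closed balls $B(o,r)$, diameters and Lipschitz constants always refer to $d$.

Take an allocation of maximum throughput and remove the commodities with $d(s,t)=0$. Call the result $Y$, and fix a routing $(y_P)$ of it. The removed commodities are fully served by $X$, so

$$|Y|\ge T_{opt}-T. \tag{1}$$

The *mass* of a set of commodities is its total rate in $Y$. For a set $Z$ of points, define

$$\mu(Z)=\sum_P x_P\,\mathrm{cost}(P\cap Z),\qquad \eta(Z)=\sum_P y_P\,\mathrm{length}(P\cap Z).$$

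All sets that we measure are finite unions of intervals.

**Lemma 2:** We have $\eta\le2\mu$. A used path has cost at most $2r$ inside a ball of radius $r$. Hence $\eta(B(o,r))\le4rT$.

*Proof:* Both measures are uniform on each link. On an undirected link, Lemma 1 gives $\eta(e)\le c_e\ell(u,v)=\mu(e)$. On a full duplex link, it gives $\eta(e)\le2c_e(\ell(u,v)+\ell(v,u))=2\mu(e)$. If $p$ and $p'$ are the first and last points of a used path in the ball, then the cost between them is $\vec d(p,p')\le2r$. ■

Let $A$ be a set of terminals, and let $Z$ contain all points within distance $r$ of $A$. A path between $s$ and $t$ with an end in $A$ has length at least $\min(d(s,t),r)$ inside $Z$. Therefore

$$\sum_{(s,t)\text{ with an end in }A}Y_{st}\min(d(s,t),r)\le\eta(Z). \tag{2}$$

This remains true when $Y$ and $\eta$ are restricted to any subset of the commodities.

Applying (2) and Lemma 2 with a sufficiently small $r$ gives, for every point $o$,

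$$\text{the commodities with an end in }B(o,0)\text{ have mass at most }4T. \tag{3}$$

## III. Square law for gravity and low-rank traffic

The distances $d$ may span arbitrarily many scales. We handle this by giving each source and each destination its own scale.

**Theorem 1:** Suppose that $D_{st}\le S\,a_sb_t$ for all $s\ne t$, where $a$ and $b$ are probability vectors. On every undirected or full duplex network, every Pareto optimal allocation has throughput

$$T\ge \frac{T_{opt}^2}{169\,S}.$$

*Proof:* Fix $\alpha>0$. Let $r_s$ be the smallest $r\ge0$ such that the commodities leaving $s$ with distance greater than $r$ have mass at most $\alpha a_s$. If $r_s>0$, then those with distance at least $r_s$ have mass greater than $\alpha a_s$. Define $r'_t$ in the same way from the commodities entering $t$ and the threshold $\alpha b_t$.

The commodities with $d(s,t)>\min(r_s,r'_t)$ have mass at most $2\alpha$.

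Next, fix $s$ with $r=r_s>0$, and let $A_s=\{t: d(s,t)\le r\le r'_t\}$. The commodities that enter $A_s$ and have distance at least $r$ have mass at least $\alpha\, b(A_s)$. By (2) and Lemma 2,

$$\alpha\, b(A_s)\,r\le\eta(B(s,2r))\le8rT.$$

The commodities with $0<d(s,t)\le r_s\le r'_t$ therefore have mass at most

$$\sum_{s:\,r_s>0} S\,a_s\,b(A_s)\le 8ST/\alpha.$$

Exchanging sources and destinations gives the same bound for those with $0<d(s,t)\le r'_t\le r_s$.

Thus $|Y|\le2\alpha+16ST/\alpha$. The choice $\alpha=\sqrt{8ST}$ gives $|Y|\le12\sqrt{ST}$. Since $T\le S$, (1) yields $T_{opt}\le13\sqrt{ST}$. ■

In particular, suppose that $D/\sigma$ is feasible, as in the scaling experiments of [1]. Then $T_{opt}\ge|D|/\sigma$, and the price is at most $169\,\sigma S/|D|$ whatever the weights. For general demands, the price is unbounded already at $\sigma=2$. To see this, take the line of Section I with unit demands and give the long commodity a large weight.

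**Corollary 1:** Let $\hat D$ be a nonnegative matrix of rank $\rho$ that agrees with $D$ off the diagonal. If $T_{opt}=\theta|\hat D|$, then $T\ge\theta^2|\hat D|/(169\rho)$.

*Proof:* Discard zero rows and columns. Let $R_s$ and $C_t$ be the row and column sums of $\hat D$, and put $N_{st}=\hat D_{st}/\sqrt{R_sC_t}$. By Cauchy–Schwarz, all singular values of $N$ are at most 1.

Let $g_1,\dots,g_\rho$ and $h_1,\dots,h_\rho$ be the left and right singular vectors. Put $G_s^2=\sum_i g_i(s)^2$ and $H_t^2=\sum_i h_i(t)^2$. Then $N_{st}\le G_sH_t$, so

$$\hat D_{st}\le(\sqrt{R_s}\,G_s)(\sqrt{C_t}\,H_t).$$

Since $\sum_sG_s^2=\rho$, we have $\sum_s\sqrt{R_s}\,G_s\le\sqrt{\rho|\hat D|}$, and likewise for the columns. Theorem 1 applies with $S=\rho|\hat D|$. ■

## IV. A bound for every traffic matrix

Let $K=K_D(T)$ be the largest number of disjoint sets of terminals $U$ with $D(U)\ge T$. Since $T\le|D|$, we have $K\ge1$. We will show that a large price forces $K$ to be large. To do so, we repeatedly partition the terminals while keeping much of $Y$ inside the parts.

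### A. Splitting a set of terminals

Let $U$ be a set of terminals with mass $M=Y(U)$. Consider only the commodities inside $U$, and give each $v\in U$ a *load* equal to half the mass of those with an end at $v$. The loads sum to $M$.

A *split* of $U$ is a partition into parts of load at most $M/2$. Each part then has mass at most $M/2$. The *loss* of the split is the mass of the commodities inside $U$ whose ends it separates.

No commodity of $Y$ has both ends in a ball of radius zero. By (3), such a ball has load at most $2T$. This is less than $M/2$ whenever $M>4T$.

We use the following known result. For every $\Delta>0$, the terminals have a random partition into parts of diameter at most $\Delta$ that separates any $s$ and $t$ with probability at most $\beta\, d(s,t)/\Delta$. One can always take $\beta=O(\log k)$ [14]. If the network excludes a fixed minor, one can take a constant $\beta$ that depends only on that minor [15], [18]. We assume $\beta\ge1$.

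**Lemma 3:** Every set $U$ of mass $M>4T$ has a split with loss at most $36\beta T$.

*Proof:* Let $B(o,r)$ be a ball of smallest radius that is centered in $U$ and has load greater than $M/2$. Then $r>0$. Choose $\zeta$ uniformly in $[r,2r]$. Make $U\setminus B(o,\zeta)$ one part, and partition the rest randomly with $\Delta=r/2$. By the choice of the ball, this is a split.

A commodity can be separated only if it has an end in $B(o,2r)$. In that case, the probability is at most $3\beta\min(d(s,t),r)/r$. By (2) and Lemma 2, the expected loss is at most $3\beta\,\eta(B(o,3r))/r\le36\beta T$. ■

### B. Anchors

Lemma 3 pays $\log k$ for every split. To avoid this, we use the fact that a cheapest path that passes near a node follows the distance from that node for the rest of its course, with a bounded total error. We first choose the nodes.

**Lemma 4:** For every integer $n\ge2$, there are at most $n$ terminals, called *anchors*, and a radius $r(P)\in[0,\infty]$ for each used path $P$, such that:

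1. if $r(P)<\infty$, then $P$ is assigned to an anchor $o$ and meets $B(o,r(P))$;
2. for every terminal $u$ and every $R\ge0$, the used paths that meet $B(u,R)$ and have $r(P)>R$ carry at most $T/n$.

*Proof:* While the unassigned paths carry more than $T/n$, take a ball of smallest radius, centered at a terminal, that meets unassigned paths carrying more than $T/n$. Assign these paths to its center and give them its radius. There are at most $n$ such steps. The remaining paths get radius $\infty$.

For the second claim, consider the first time that the procedure stops or chooses a radius greater than $R$. All paths with $r(P)>R$ are unassigned at that time. If the claim failed, $B(u,R)$ would be an eligible ball, which is a contradiction. ■

**Lemma 5:** Suppose that a used path $P$ meets $B(o,r)$, where $o$ is a terminal. Then $P$ has a *bad* subset of cost at most $8r$ with the following property. If $\vec d(o,\cdot)$ and $\vec d(\cdot,o)$ each vary by at most $\Delta$ on a set $Z$, then the rest of $P$ has cost at most $4\Delta$ inside $Z$.

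*Proof:* Choose $p_0\in P\cap B(o,r)$ and consider the part of $P$ after $p_0$. Put $z(p)=\vec d(p_0,p)$, which is the cost along $P$, and $f(p)=\vec d(o,p)$.

By the triangle inequality, $z-f$ is nondecreasing along $P$. It starts at $-f(p_0)\ge-r$ and never exceeds $\vec d(p_0,o)\le r$. Its total increase is therefore at most $2r$.

The function $h=f-z/2$ is continuous and piecewise linear. Call a point bad if $h$ is larger at some earlier point of this part. The bad points form finitely many intervals, and the net change of $h$ across each maximal one is at most zero. Across such an interval, $z$ thus increases by at most twice the increase of $z-f$. The bad points have total cost at most $4r$.

If $p'$ precedes $p$, both lie in $Z$, and $p$ is not bad, then $h(p)\ge h(p')$. Hence

$$z(p)-z(p')\le2(f(p)-f(p'))\le2\Delta.$$

The points in $Z$ that are not bad therefore have cost at most $2\Delta$.

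For the part of $P$ before $p_0$, repeat the argument backward with $z(p)=\vec d(p,p_0)$ and $f(p)=\vec d(p,o)$. ■

We use anchors in several tiers. Define

$$\Lambda=2\ln(8k),\qquad n_0=1,\qquad n_1=64,\qquad n_{q+1}=2^{\sqrt{n_q}}\quad(q\ge1),$$

and put $w_q=4\ln n_q$. Let $Q\ge1$ be the first index with $n_Q\ge\Lambda$, so that $Q=O(\log^*k)$. Since $n_{q+1}\ge4n_q$,

$$\sum_{q\ge1}\frac4{n_q}\le\frac1{12},\qquad \sum_{q\ge1}\frac{w_q}{n_{q-1}}\le4\ln64+\ln2<18. \tag{4}$$

For $q=1,\dots,Q$, apply Lemma 4 with $n=n_q$ and call the radii $r_q(P)$. When $r_q(P)$ is finite, let $\mathrm{Bad}_q(P)$ be the set given by Lemma 5 for the anchor of $P$. These choices are made once, before any set is split.

For a set $U$ of terminals, let $\eta_U$ be the part of $\eta$ due to commodities inside $U$. Let $\phi_U$ equal $\eta_U(e)/\mu(e)$ on link $e$, with $0/0=0$. Then

$$\eta_U(Z)=\sum_Px_P\int_{P\cap Z}\phi_U, \tag{5}$$

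where integrals along paths are taken with respect to cost. Define the *penalty* of $U$ by

$$\kappa(U)=\sum_{q=1}^Q\ \sum_{P:\,0<r_q(P)<\infty}\frac{x_P}{r_q(P)}\int_{\mathrm{Bad}_q(P)}\phi_U.$$

For disjoint sets $U_i$, Lemma 2 gives $\sum_i\phi_{U_i}\le2$. By Lemma 5,

$$\sum_i\kappa(U_i)\le16\,QT. \tag{6}$$

Disjoint sets thus share a single penalty budget, however many of them there are.

### C. Splitting along the anchors

**Lemma 6:** Every set $U$ of mass $M>4T$ has a split with loss at most $5328\,T+36\Lambda\,\kappa(U)$.

*Proof:* We construct a box, bound the loss of a random split by the measure of the box, and then bound this measure.

*The box.* Form a list of 1-Lipschitz functions $f$, each with a width $w_f$:

- for each tier $q$ and each of its anchors $o$, the four functions $\pm\vec d(o,\cdot)$ and $\pm\vec d(\cdot,o)$, with width $w_q$;
- for each terminal $u$, the two functions $\pm d(u,\cdot)$, with width $\Lambda$.

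Every width satisfies $w_f/2\ge\ln16$. By (4),

$$\sum_fe^{-w_f/2}\le\tfrac1{12}+\tfrac14=\tfrac13. \tag{7}$$

Shift each pair of opposite functions by opposite constants, so that 0 is a median for the loads on $U$. Every set $\{f>0\}$ then has load at most $M/2$.

Let $g=\max_f f/w_f$. This function is nonnegative and 1-Lipschitz. For a terminal $u$ and a point $p$, the pair $\pm d(u,\cdot)$ shows that

$$g(u)\le a\ \text{ and }\ g(p)\le a\quad\Longrightarrow\quad d(u,p)\le2\Lambda a. \tag{8}$$

Let $\delta$ be the smallest number such that $\{g\le\delta\}$ has load at least $M/2$. By (8), the terminals with $g=0$ lie in a ball of radius zero, so $\delta>0$. The box is $Z=\{g\le3\delta\}$.

*The random split.* Independently choose $\zeta$ uniform in $[\delta,2\delta]$, and exponential variables $\xi_0$ and $\xi_f$ with mean 1. The terminals of $U$ with $g>\zeta$ form one part, whose load is at most $M/2$. Every other $v\in U$ joins the part whose index has the largest score. The score of index 0 is $\xi_0$, and the score of $f$ is

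$$f(v)/\delta-w_f/2+\xi_f.$$

Let $\mathcal E$ be the event that $\xi_0<\ln16$ and $\xi_f<w_f/2$ for all $f$. By (7), it has probability at least $1/2$.

On $\mathcal E$, a terminal that joins $f$ has $f(v)>0$, because its winning score is nonnegative. A terminal that joins 0 has $f(v)/\delta\le w_f/2+\xi_0<w_f$ for all $f$, so $g(v)<\delta$. By the choice of the medians and of $\delta$, all parts have load at most $M/2$. The partition is therefore a split on $\mathcal E$.

Now consider a commodity $(s,t)$ inside $U$, without conditioning on $\mathcal E$. It can be separated only if one of its ends has $g\le2\delta$. The threshold $\zeta$ separates it with probability at most $d(s,t)/\delta$.

Each score differs by at most $d(s,t)/\delta$ between $s$ and $t$. The winning indices can thus differ only if the winning margin at $s$ is at most $2d(s,t)/\delta$. Given the winning index and all other scores, this margin stochastically dominates an exponential variable with mean 1, by memorylessness. So the winners differ with probability at most $2d(s,t)/\delta$.

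The total probability of separation is at most $3\min(d(s,t),\delta)/\delta$. The box contains every point within distance $\delta$ of $\{g\le2\delta\}$. By (2), the expected loss is at most $3\eta_U(Z)/\delta$. Some outcome in $\mathcal E$ is therefore a split with

$$\text{loss}\le6\,\eta_U(Z)/\delta. \tag{9}$$

*The measure of the box.* Choose a terminal $u\in Z$ and put $R=6\Lambda\delta$. By (8), $Z\subseteq B(u,R)$. For a used path $P$ that meets $Z$, let $q(P)$ be the first tier with $r_q(P)\le R$, if there is one. We divide (5) into three contributions and use $\phi_U\le2$.

1. The paths with no such tier carry at most $T/n_Q\le T/\Lambda$, by Lemma 4. Each has cost at most $2R$ in $Z$. They contribute at most $24\delta T$.

2. The paths with $q(P)=q$ carry at most $T/n_{q-1}$. This is trivial for $q=1$ and follows from Lemma 4 for tier $q-1$ otherwise. The functions of a tier-$q$ anchor vary by at most $6w_q\delta$ on $Z$. By Lemma 5, each such path has cost at most $24w_q\delta$ in $Z$ outside $\mathrm{Bad}_q(P)$. By (4), these portions contribute at most $48\cdot18\,\delta T=864\,\delta T$ over all tiers.

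3. The sets $\mathrm{Bad}_{q(P)}(P)$ contribute at most $R\,\kappa(U)$, since $r_{q(P)}(P)\le R$. Those with radius zero have zero cost.

Hence $\eta_U(Z)\le888\,\delta T+6\Lambda\delta\,\kappa(U)$, and (9) completes the proof. ■

### D. Counting communities

Write $L(k)=\log k\,\log\log k\,\log^*k$, with each factor taken to be at least 1.

**Theorem 2:** On every undirected or full duplex network with $k$ terminals, every Pareto optimal allocation with throughput $T$ satisfies

$$T_{opt}/T=O\big(K_D(T)+L(k)\big),$$

with an absolute constant. If the network is planar, or excludes a fixed minor, then

$$T_{opt}/T=O\big(K_D(T)\big),$$

with a constant that depends only on the minor.

*Proof:* We start with two observations.

First, suppose that we split, in rounds, every part of mass greater than $8b$, and pay $b$ for each split. Charge this payment to the commodities inside the part, at $b/M$ per unit when the part has mass $M$. The successive masses that a commodity is charged for exceed $8b$ and decrease by a factor of at least 2. Each unit is therefore charged at most $1/4$, and the total payment is at most $|Y|/4$.

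Second, suppose that all parts have mass at most $m$ and that their masses sum to $W$. Collect parts into a group until their masses sum to at least $T$, and then start a new group. A completed group has sum less than $T+m$. It is a community because $Y\le D$. Thus

$$W\le K(T+m)+T. \tag{10}$$

Begin with all terminals in one part and apply Lemma 3, with $b_1=36\beta T$. We reach parts of mass at most $8b_1$ with $W\ge3|Y|/4$. By (1) and (10), $T_{opt}=O(\beta K)\,T$. This proves the second statement.

For the first statement, take $\beta=O(\log k)$ and continue from this partition with Lemma 6 and $b_2=5328\,T$. Reducing the masses from $8b_1$ to $8b_2$ takes $O(\log\log k)$ rounds.

The terms $b_2$ in the losses sum to at most $|Y|/4$. The sets split in one round are disjoint, so by (6) their penalty terms sum to at most $576\,\Lambda QT$. We end with parts of mass at most $8b_2=O(T)$ and

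$$W\ge|Y|/2-O(L(k))\,T.$$

The statement follows from (1) and (10). ■

The number of communities can be bounded by an eigenvalue computation on the demands alone. Let $\deg(v)$ be the sum of row $v$ of $D+D^{\mathsf T}$, and let

$$N_{st}=\frac{D_{st}+D_{ts}}{\sqrt{\deg(s)\deg(t)}}.$$

**Corollary 2:** There is an absolute constant $c\in(0,1)$ with the following property. Suppose that $T_{opt}=\theta|D|$ and that at most $j$ eigenvalues of $N$ exceed $c\theta$. Then the price is $O(j/\theta+L(k))$, and it is $O(j/\theta)$ on planar networks.

*Proof:* Let $U_1,\dots,U_K$ be disjoint communities, and let $m_i$ be the sum of the degrees in $U_i$. Let $z_i$ have entries $\sqrt{\deg(v)/m_i}$ on $U_i$ and 0 elsewhere. These vectors are orthonormal, and $z_i^{\mathsf T}Nz_i\ge2T/m_i$.

All eigenvalues of $N$ are at most 1. Hence $N\preceq\Pi+c\theta I$ for an orthogonal projection $\Pi$ of rank at most $j$. Since $\sum_im_i\le2|D|$,

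$$\frac{K^2T}{|D|}\le\sum_i\frac{2T}{m_i}\le j+c\theta K.$$

With $\Phi=T_{opt}/T$, this gives $K\le\sqrt{j\Phi/\theta}+c\Phi$. Substitute this in Theorem 2, choose $c$ small enough to absorb the term $c\Phi$, and solve for $\Phi$. ■

## V. Extremal instances

### A. A tree for every traffic matrix

The next theorem applies to any prescribed utility functions, including equal weights.

**Theorem 3:** For every $D$, all utility functions and every $T\in(0,|D|]$, there is an undirected tree on which the max-min fair throughput is $T$ and

$$T_{opt}\ge K_D(T)\,T/18.$$

*Proof:* Choose $\tau$ such that $X=u(\tau)$ has total $T$. Take a tree that contains the terminals, and set each capacity to the amount that $X$ sends over that link. Routes are unique and all links are full, so $X$ is Pareto optimal and hence fair. It remains to choose the tree. If $K\le2$, a star suffices, so assume $K\ge3$.

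Take disjoint communities $U_1,\dots,U_K$ and add all other terminals to $U_1$. Independently *keep* each community with probability $1/2$. Arrange the kept terminals on a path between two new end nodes, with each community occupying consecutive positions. Attach every other terminal as a leaf to one of the two end nodes, independently and uniformly.

Let $J\le T$ be the rate in $X$ of the commodities that cross the whole path, and let $K'$ be the number of kept communities. Every link of the path has capacity at least $J$. Each kept community can route $J$ units of its internal demand on its own stretch of the path. Hence $T_{opt}\ge JK'$.

A given commodity crosses the whole path with probability at least $1/8$. This event is independent of the choices for the at least $K-2$ communities that contain neither of its ends. Therefore

$$\mathbb E[JK']\ge T(K-2)/16.$$

Fix an outcome that attains this bound. It has $J>0$, so all capacities are positive. Finally, $KT\le16\,T_{opt}+2T\le18\,T_{opt}$. ■

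If the demands and utility functions are symmetric, halving the capacities gives the same result for full duplex links.

Theorems 2 and 3 together show that, for every $D$ and every $T\in(0,|D|]$, the largest price over undirected planar networks with fair throughput $T$ is $\Theta(K_D(T))$. The same holds over all undirected networks whenever $K_D(T)\ge L(k)$.

**Corollary 3:** Corollary 1 is tight up to a constant factor for every rank $\rho$, even on trees with equal weights.

*Proof:* Let $\hat D$ consist of $\rho$ diagonal blocks of ones, each of size $n\times n$. Let $g\ge2$ divide $n$, and take $T=g(g-1)$. Then $K\ge\rho n/g$. Theorem 3 gives a tree with $T_{opt}\ge\rho n(g-1)/18$. Since $T\le2(g-1)^2$, we obtain $T\le648\,T_{opt}^2/(\rho|\hat D|)$. ■

### B. The logarithmic term

**Theorem 4:** For every $\epsilon\in(0,1]$ there is $c_\epsilon>0$ with the following property. For arbitrarily large $k$, some undirected instance with $k$ terminals and equal weights has price $\Phi\ge c_\epsilon\log k$ and $K\le\epsilon\Phi$. In particular, no bound $O(K)+o(\log k)$ holds on all networks.

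*Proof:* There are arbitrarily large edge-transitive regular graphs with a fixed degree and a fixed positive spectral gap [19]. Take one with $k$ nodes, $m=\Theta(k)$ links and unit capacities. Its average hop distance is $\Theta(\log k)$. Its lazy random walk matrix $W$ has all nontrivial eigenvalues in $[0,\lambda]$ for a fixed $\lambda<1$.

Give every ordered pair the rate $\tau$, spread evenly over its shortest paths. By edge-transitivity, all links carry the same amount. Choose $\tau$ so that they are full. The throughput is

$$T=\tau k(k-1)=\Theta(k/\log k).$$

Every feasible allocation satisfies $\sum X_{st}\,\mathrm{hops}(s,t)\le m$, and this one does so with equality. It is therefore Pareto optimal, and hence fair, whenever all demands are at least $\tau$.

Choose an integer $h\ge1$ with $\lambda^h\le\epsilon/4$, and set

$$D_{st}=\tau+(W^h)_{st}/h\qquad(s\ne t).$$

The second term can be routed along $h$-step random walks, since each step puts at most $1/h$ on each link. For $k\ge4$,

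$$T_{opt}\ge(k-\operatorname{tr}W^h)/h\ge k/(2h).$$

Thus $\Phi=\Omega((\log k)/h)$.

Among $K$ disjoint communities, some set $U$ has at most $k/K$ nodes. By the eigenvalue bound,

$$T\le D(U)\le\tau|U|^2+\frac{|U|^2/k+\lambda^h|U|}{h}.$$

Using $\tau k^2\le2T$ and $k/h\le2\Phi T$, we get $K^2\le2+2\Phi+\epsilon\Phi K/2$. Hence $K\le\sqrt{2+2\Phi}+\epsilon\Phi/2$, which is at most $\epsilon\Phi$ for large $k$. ■

### C. One-way links and prescribed paths

Neither assumption of the model can simply be removed. Take arcs $u_i\to v_i$ of capacity $1/n$ for $i=1,\dots,n$. Add arcs $v_i\to u_{i+1}$, $s\to u_i$ and $v_i\to t$ of large capacity. Let $(u_1,v_n)$ and $(s,t)$ be the only commodities, with unit demands and equal weights.

Their rates are feasible exactly when $nX_1+X_2\le1$. The fair throughput is $2/(n+1)$ and the optimum is 1. The price is thus unbounded, although $k=4$, $K\le2$ and the hypothesis on $D$ in Theorem 1 holds with $S=4$. The same example works with undirected links if each commodity is restricted to the paths it has here.

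## VI. Conclusion and Future Work

With undirected links and unrestricted splittable routing, the worst-case price of max-min fairness is the number of communities in the traffic matrix, up to a constant factor and a nearly logarithmic additive term. For gravity and low-rank traffic, the fair throughput obeys a square law that does not depend on the size of the network.

Three questions remain. First, Theorems 2 and 4 leave a factor $\log\log k\,\log^*k$ between the bounds on the additive term. Second, our constants are large. The results determine when fairness can lose most of the throughput, but they do not predict the losses of a few percent measured in [1]. The exact worst-case curve for gravity traffic would be a step toward that regime. Third, the experiments of [1] use a few precomputed paths per commodity. Section V-C shows that arbitrary path lists destroy the guarantees, and it would be useful to know which rules for choosing paths preserve them.

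## References

[1] E. Danna, S. Mandal, and A. Singh, "A practical algorithm for balancing the max-min fairness and throughput objectives in traffic engineering," in *IEEE INFOCOM*, 2012.

[2] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, vol. 7, 1974.

[3] M. A. Ferreira, N. Atre, J. Sherry, and J. L. Sobrinho, "Impossibility results for data-center routing with congestion control and unsplittable flows," in *ACM PODC*, 2024.

[4] D. Bertsimas, V. F. Farias, and N. Trichakis, "The price of fairness," *Operations Research*, vol. 59, no. 1, 2011.

[5] Y. Cao, Y. Ding, and D. Granot, "Tight bounds for the price of fairness," arXiv:2311.18339.

[6] A. Tang, J. Wang, and S. H. Low, "Counter-intuitive throughput behaviors in networks under end-to-end control," *IEEE/ACM Transactions on Networking*, vol. 14, no. 2, 2006.

[7] L. Buzna and R. Carvalho, "Controlling congestion on complex networks: fairness, efficiency and network structure," arXiv:1512.09293.

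[8] Y. Zhang, M. Roughan, N. Duffield, and A. Greenberg, "Fast accurate computation of large-scale IP traffic matrices from link loads," in *ACM SIGMETRICS*, 2003.

[9] M. Dumas, F. Foucaud, A. Perez, and I. Todinca, "On graphs coverable by $k$ shortest paths," arXiv:2206.15088.

[10] J. Baste, L. De Meyer, U. Giocanti, E. Objois, and T. Picavet, "A polynomial bound on the pathwidth of graphs edge-coverable by $k$ shortest paths," arXiv:2510.02901.

[11] L.-H. Chen, F. Foucaud, L.-J. Hung, R. Klasing, L. Lorieau, and P. Rossmanith, "Polynomial pathwidth for graphs vertex-coverable by few shortest paths and algorithms for quasi-shortest path covers," arXiv:2610.30458.

[12] R. Campbell, M. Distel, J. P. Gollin, D. J. Harvey, K. Hendrey, R. Hickingbotham, B. Mohar, and D. R. Wood, "Graphs of linear growth have bounded treewidth," arXiv:2210.13720.

[13] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, vol. 46, no. 6, 1999.

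[14] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *IEEE FOCS*, 1996.

[15] P. Klein, S. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *ACM STOC*, 1993.

[16] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *ACM SPAA*, 2013.

[17] P. Indyk, "On approximate nearest neighbors under $\ell_\infty$ norm," *Journal of Computer and System Sciences*, vol. 63, no. 4, 2001.

[18] J. Fakcharoenphol and K. Talwar, "An improved decomposition theorem for graphs excluding a fixed minor," in *RANDOM-APPROX*, 2003.

[19] T. Kaufman and A. Lubotzky, "Edge transitive Ramanujan graphs and symmetric LDPC good codes," in *ACM STOC*, 2012.
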